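# Under-bagging Arbitrary Classifiers: The Exact Trade-off between the Members and Their Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under-bagging turns the inconsistent 1-nearest neighbor rule into a classifier that is nearly minimax optimal for the arithmetic mean (AM) of recalls. We ask what it can do for an arbitrary base classifier, and whether that classifier has to be a poor one. For two classes, under Hölder smoothness and a margin condition, we determine up to constant factors the optimal trade-off between the regret of the members and the regret of their vote, for every minority sample size $n$, bag size $s$ and number of rounds $B$. A base classifier that attains the minimax rate on its own bag gains at most a constant factor from voting, whatever $n$ and $B$ are. The price of avoiding this is exactly logarithmic: for the vote to attain the minimax rate of $N$ observations, the members must fall back to the rate of $s/\log(eN/s)$ observations, and this suffices. When the members adapt to unknown smoothness and no margin condition is imposed, voting can double the smoothness exponent in the rate and can do no more. The main lower bound comes from analytic continuation of the mean vote in the exponent of a cusp.

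## 1 Introduction

In fraud detection, medical screening and many other applications, the class of interest is rare. A standard remedy is *under-bagging*: a base classifier is trained on each of $B$ balanced subsamples, called bags, and the resulting members vote. Performance is commonly measured by the AM of the class recalls. In nonparametric models, the attainable rate is governed by the number $n$ of minority observations [9].

Hang, Cai, Yang and Lin [14] proved that under-bagging nearest neighbors attains the minimax rate for the AM regret, up to logarithmic factors, with about $n/s$ bags of size $s$. For smoothness $\alpha$ and dimension $d>2\alpha$, the bags may be as small as about $n^{d/(2\alpha+d)}$. The members may then be 1-nearest neighbor rules, which are not even consistent. Their paper closes by proposing the study of other base classifiers, including support vector machines, trees and neural networks.

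Other optimal nearest neighbor ensembles also use members that overfit their bags [3, 21, 24, 25]. This agrees with Breiman's principles that bagging needs an unstable learner and that the strength of the members must be balanced against their correlation [4, 5]. For averaged regression estimates there is a theorem behind this: every estimator pays for a reduction in worst-case bias with a polynomial increase in variance [11]. A vote, however, only needs the correct sign [12], so that theorem does not apply. Existing analyses of bagging treat particular base learners [7, 13, 18]. We know of no result that determines how accurate the members of a successful vote can be.

We answer this question for all base classifiers at once. Let $\psi(N)=N^{-\alpha(1+\beta)/(2\alpha+d)}$ be the minimax rate for $N$ observations, where $\beta$ is the margin exponent. Our contributions are the following.

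*(i)* We construct a base classifier whose own regret is of order $\psi(s/\log(eN/s))$ and whose vote has regret of order $\psi(N)$. Here $N$ is any number between $s$ and an explicit limit $N^*(n,s,B)$. So the members of an optimal ensemble can themselves be optimal up to a logarithm.

*(ii)* We prove that neither the logarithm nor the limit $N^*$ can be improved by any base classifier. In particular, **voting cannot improve the worst-case rate of a minimax optimal classifier.** This holds for unequal weights, different members and arbitrarily dependent bags.

*(iii)* We treat members that tune themselves to unknown smoothness, without a margin condition. Such members have regret about $s^{-\alpha/(2\alpha+d)}$. Their vote can reach $s^{-2\alpha/(4\alpha+d)}$, which is the rate for smoothness $2\alpha$, and cannot go beyond it.

Section 2 fixes the setting and Section 3 gives the algorithms. Section 4 states and discusses the results. Section 5 contains the error analysis, and Section 6 the proofs.

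## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, Lebesgue measure or cardinality, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the usual function norms. For $\alpha>0$, the Hölder norm $\|v\|_{C^\alpha}$ is the largest sup-norm of a derivative of order below $\alpha$, plus the largest $(\alpha-\lceil\alpha\rceil+1)$-Hölder constant of a derivative of order $\lceil\alpha\rceil-1$. Put
$$
\varepsilon_\alpha(N)=N^{-\alpha/(2\alpha+d)},\qquad \psi(N)=\varepsilon_\alpha(N)^{1+\beta}.
$$
Constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$, $\asymp$, may change from line to line. They may depend on $d$, on the parameters of Assumption 1, and on the parameters $\bar\alpha,\xi$ of Algorithm 2. They never depend on sample sizes, bag sizes, numbers of rounds or the imbalance.

### 2.2 Imbalanced Classification

We consider two classes and condition on their sample sizes. The data are independent points $X_1^+,\dots,X_n^+$ with density $p_+$ and $X_1^-,\dots,X_{n'}^-$ with density $p_-$ on $[0,1]^d$, where $n'\ge n$ is arbitrary. Let
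$$v=p_+-p_-.$$
The AM measure of a classifier $f:[0,1]^d\to\{-1,1\}$ is $\frac12\int_{f=1}p_++\frac12\int_{f=-1}p_-$. It is maximized by $\operatorname{sign}v$, and the *AM regret* is
$$
\mathfrak R(f)=\frac12\int |v(x)|\,\mathbf 1\{f(x)\ne\operatorname{sign}v(x)\}\,dx .
$$

## 3 Main Algorithm

### 3.1 Under-bagging and General Ensembles

Let $s\le n$. In each of $B$ independent rounds, *under-bagging* draws $s$ points from each class without replacement, in random order. It applies the same, possibly randomized, base classifier to each bag and returns the majority vote. Ties are always broken by a fair coin.

Our main lower bounds hold for a larger family. An *ensemble with bag size $s$* consists of members $f_1,\dots,f_B$ and fixed weights $\omega_b\ge0$ with sum one. It predicts the sign of
$$W(x)=\sum_b\omega_bf_b(x).$$
Member $b$ is computed from the points with indices in $I_b^+$ and $I_b^-$ and from external randomness. The index sets and this randomness are jointly independent of the data, and may be dependent across members. Either both index sets have $s$ elements, some of which may be ignored, or both are drawn by independent acceptance with expected size $s$, as in [14].

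The *member regret* and the *vote regret* are
$$
r(\mathrm P)=\sum_b\omega_b\,\mathbb E\,\mathfrak R(f_b),\qquad R(\mathrm P)=\mathbb E\,\mathfrak R(\operatorname{sign}W).
$$

### 3.2 The Gated Base Classifier

Partition $[0,1]^d$ into $D_j=2^{jd}$ cubes of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree below $\alpha$, with kernel $K_j$. The kernel vanishes unless its arguments lie in the same cube. There is a constant $\Gamma$ such that $|K_j(x,y)|$ and $|K_j(x,y)-K_j(x,y')|$ are at most $\Gamma D_j$. Taylor's formula gives
$$
\|\Pi_jv-v\|_\infty\lesssim 2^{-j\alpha}\|v\|_{C^\alpha},\tag{1}
$$
and this remains true for any higher fixed degree.

Let $j_\alpha(N)$ be the least $j\ge0$ with $D_j\ge N^{d/(2\alpha+d)}$. For $N\ge1$ and $j=j_\alpha(N)$,
$$
2^{-j\alpha}\le\varepsilon_\alpha(N),\qquad N\varepsilon_\alpha(N)^2\le D_j\le2^dN\varepsilon_\alpha(N)^2.\tag{2}
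$$
Write a bag as pairs $(X_i^+,X_i^-)$, $i\le s$, and define
$$
T_{j,i}(x)=\frac{K_j(x,X_i^+)-K_j(x,X_i^-)}{\Gamma D_j}\in[-1,1],\qquad
\widehat v_j(x)=\frac{\Gamma D_j}{s}\sum_{i=1}^sT_{j,i}(x).
$$
Then $\mathbb E\widehat v_j=\Pi_jv$.

**Algorithm 1 (gated base classifier).** *Input:* a bag, levels $j_0,j_1$, a threshold $t$ and a point $x$.

1. *Gate.* If $|\widehat v_{j_0}(x)|>t$, return the sign of $\widehat v_{j_0}(x)$.
2. *Fallback.* Otherwise, independently for each $i$, let $Z_i=\operatorname{sign}T_{j_1,i}(x)$ with probability $|T_{j_1,i}(x)|$, and $Z_i=0$ with the remaining probability. Return the sign of $\sum_iZ_i$.

For $\alpha\le1$ we may take $\Gamma=1$, and the rule is a two-level decision tree. It compares the class counts in a large cube around $x$. If the comparison is not decisive, it takes the majority in a much smaller cube.

### 3.3 The Self-tuned Base Classifier

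Fix $\bar\alpha>0$ and $\xi>0$, and use polynomials of degree below $\bar\alpha$. Let $J$ be the least integer with $D_J\ge s^2$, and put
$$
k_0=\lceil1/(4\xi)\rceil,\quad \lambda=(\log s)^{k_0+1},\quad \nu_{j,k}=(D_j/s)^kD_j^{-1/2},\quad N=\min\{n,s^2\}.
$$

**Algorithm 2 (self-tuned base classifier).** *Input:* a bag, $n$ and a point $x$. If $s$ is too small for Step 1, return $1$.

1. Split the first half of the pairs into $\lceil100\log s\rceil$ batches, each made of $2k_0$ groups of the largest possible common size. Let $\widehat v_j^{(l)}$ be the estimate of $\Pi_jv$ from group $l$ of a batch. For $0\le j<J$ and $1\le k\le k_0$, let $\widehat M_{j,k}$ be the median over batches of
$$\int\prod_{l=1}^{2k}\bigl(\widehat v_{j+1}^{(l)}-\widehat v_j^{(l)}\bigr).$$
2. Let $\widehat\alpha$ be the largest $a\in[0,\bar\alpha]$ with $\widehat M_{j,k}\le\lambda(2^{-2kja}+\nu_{j,k})$ for all $j,k$. Put $\widehat\alpha=0$ if there is none.
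3. Put $j_0=j_{\widehat\alpha}(s)$ and $j_1=j_{\widehat\alpha}(N)$, and compute $\widehat v_{j_0},\widehat v_{j_1}$ from the second half. If $|\widehat v_{j_0}(x)|>s^{2\xi}\varepsilon_{\widehat\alpha}(s)$, return its sign. Otherwise return a random sign with mean $\widehat v_{j_1}(x)/(\Gamma D_J)$.

## 4 Theoretical Results and Statements

**Assumption 1.** Let $\alpha>0$, $\beta\ge0$, $c_L>0$, $c_\beta\ge1$ and $\bar c\ge2$.

*(i) [Smoothness]* $p_\pm\le\bar c$ and $\|v\|_{C^\alpha}\le c_L$.

*(ii) [Margin]* $|\{x:|v(x)|\le u\}|\le c_\beta u^\beta$ for all $u>0$.

We denote this class by $\mathcal P(\alpha,\beta)$, and write $r$ and $R$ for the suprema of $r(\mathrm P)$ and $R(\mathrm P)$ over it. For $\beta=0$ the margin condition is void.

These classes contain the two-class model of [14]. There the marginal $\pi p_++(1-\pi)p_-$ is uniform and the posterior $\eta$ is Hölder continuous, so $v=(\eta-\pi)/(\pi(1-\pi))$ is too. The margin in [14] is measured by the difference of the balanced posteriors, $g=v/(p_++p_-)$, which is comparable to $v$.

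The lower bounds in Section 4.1 assume $\alpha\beta\le1$. For $\alpha\le1$ this excludes nothing. Indeed, if $\beta>0$, then $v$ has integral zero and is not null, so it is positive on a ball and negative on a translate of that ball. Each segment joining a point of the ball to its translate contains a zero of $v$. Hence $|\{|v|\le u\}|$ is at least of order $u^{1/\alpha}$ as $u\to0$.

### 4.1 Results on Convergence Rates for Known Smoothness

Define
$$
N^*=\min\Bigl\{n,\ Bs,\ (Bs^2)^{\frac{2\alpha+d}{2\alpha+2d}}\Bigr\}\ \ge s.
$$

**Theorem 1.** Let $s\le N\le N^*$ and $\ell=\log(eN/s)$. Under-bag Algorithm 1 with $j_0=j_\alpha(s/\ell)$, $j_1=j_\alpha(N)$ and $t=C_0\varepsilon_\alpha(s/\ell)$, where $C_0$ is a sufficiently large constant. Then
$$
r\lesssim\min\{1,\psi(s/\ell)\},\qquad R\lesssim\psi(N).
$$

In the rest of this subsection, $\alpha\beta\le1$ and $c_\beta$ exceeds a constant depending only on $d,\alpha,\beta,c_L$. The next theorem is our main result.

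**Theorem 2.** There are $c,C>0$ such that, for every ensemble with bag size $s$ and every $\ell\in[1,s]$,
$$
r\le c\,\psi(s/\ell)\quad\Longrightarrow\quad R\ge e^{-C\ell}\,\psi(s/\ell).
$$
The same conclusion holds for real-valued members that estimate $g$, provided that
$$\sum_b\omega_b\,\mathbb E(f_b(x)-g(x))^2\le c\,\varepsilon_\alpha(s/\ell)^2$$
for all $x$ and all distributions in $\mathcal P(\alpha,\beta)$ with $p_\pm\ge1/2$.

Neither $n$ nor $B$ appears in this bound. Taking $\ell$ to be a large constant shows that $r\lesssim\psi(s)$ forces $R\gtrsim\psi(s)$ as $s\to\infty$. The second statement covers the averaging of posterior estimates used in [14].

For any prescribed $\pi\in[0,1/2]$, the proof uses only distributions with $1/2\le p_\pm\le3/2$ and $\pi p_++(1-\pi)p_-\equiv1$. The theorem therefore holds inside the model of [14] at every imbalance. The choice $\pi=0$ shows that it remains true when every member sees the whole majority sample.

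**Theorem 3.** Under-bagging of any base classifier satisfies $R\gtrsim\psi(N^*)$.

Together these theorems determine the whole trade-off.

**Corollary 1.** For all $n$, $s\le n$ and $B$, the least vote regret of under-bagging over all base classifiers is of order $\psi(N^*)$. For $s\le N\le N^*$ and any sufficiently large constant $C'$, the least member regret compatible with $R\le C'\psi(N)$ is of order
$$
\min\biggl\{1,\ \Bigl(\frac{\log(eN/s)}{s}\Bigr)^{\frac{\alpha(1+\beta)}{2\alpha+d}}\biggr\}.
$$

### 4.2 Results on Convergence Rates for Unknown Smoothness

Here $\beta=0$, so the minimax rate is $\varepsilon_\alpha$.

**Theorem 4.** Under-bag Algorithm 2 with $B\ge s^5$. For every $\alpha\in(0,\bar\alpha]$, over $\mathcal P(\alpha,0)$,
$$
r\lesssim s^{2\xi}\varepsilon_\alpha(s),\qquad R\lesssim s^{2\xi}\bigl(\varepsilon_{2\alpha}(s)+\varepsilon_\alpha(n)\bigr).
$$

**Theorem 5.** For every $\alpha>0$ and $s$, there is a distribution $\mathrm P^\circ$ with affine $v$, belonging to $\mathcal P(a,0)$ for all $a>0$, such that every ensemble with bag size $s$ satisfies
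$$
r(\mathrm P^\circ)+\sup_{\mathrm P\in\mathcal P(\alpha,0)}R(\mathrm P)\gtrsim\varepsilon_{2\alpha}(s).
$$

Suppose that, for some $a>2\alpha$, the members attain the rate $\varepsilon_a(s)$ on $\mathcal P(a,0)$ up to a sufficiently small power of $s$. Then $r(\mathrm P^\circ)=o(\varepsilon_{2\alpha}(s))$, so $R\gtrsim\varepsilon_{2\alpha}(s)$ on $\mathcal P(\alpha,0)$. With Theorem 3, this shows that the exponents in Theorem 4 are optimal for every $\alpha<\bar\alpha/2$.

Thus, up to arbitrarily small powers, self-tuned members can have a minimax optimal vote exactly when
$$
s\gtrsim n^{(4\alpha+d)/(4\alpha+2d)}.
$$

### 4.3 Comments and Discussions

#### 4.3.1 Comments on Other Base Classifiers

The results address the closing question of [14] without reference to the form of the learner. If a support vector machine, tree or network is tuned to the minimax rate on its bag, Theorem 2 rules out any gain in rate. If it is only known to be optimal up to logarithms, but adapts to smoothness, Theorem 5 limits the gain. Theorem 1 shows that members need to overfit only where their own evidence is not significant.

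Theorem 3 also explains the bag size in [14]. With $B\asymp n/s$, a majority vote can attain $\psi(n)$ if and only if $s\gtrsim n^{d/(2\alpha+d)}$. Smaller bags still work, but need order $n^{(2\alpha+2d)/(2\alpha+d)}/s^2$ rounds.

#### 4.3.2 Comparison with Previous Analyses

The rate $\psi$ is that of Audibert and Tsybakov [1]. The closest result to Theorem 2 is the bias–variance inequality of Derumigny and Schmidt-Hieber [11]. In one dimension it says that the worst-case pointwise bias and variance satisfy $\mathrm{bias}^{1/\alpha}\cdot\mathrm{variance}\gtrsim1/s$. Corollary 1 shows that the corresponding law for votes is logarithmic rather than polynomial.

Liu and Brown [20] and Hirano and Porter [15] proved qualitative impossibility results for unbiased estimation. Banerjee, Durot and Sen [2] showed that averaging isotonic estimators improves pointwise risk while harming uniform risk. Our logarithm resembles the cost of pointwise adaptation [6], but it arises at known smoothness. A two-point argument as in [6] needs members that are very rarely wrong, whereas the members of a correct vote may be wrong almost half of the time. Analytic continuation takes the place of that argument.

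The gate is a reject option in the sense of Chow [10]. Theorem 5 uses Ingster's mixture method [17]. A factor of two in smoothness is familiar from adaptive confidence sets and bands [8, 23]. Szabó and van Zanten [26] use smoothness tests on subsamples for distributed estimation. Algorithm 2 combines this idea with the estimation of even norms [19].

#### 4.3.3 Comments on Scope

The lower bounds require fixed nonnegative weights and bags chosen independently of the feature values. They do not cover boosting, stacking, or members relabeled with the full sample as in [27]. Our statements concern expected regret and two classes. We have not optimized the number of rounds in Theorem 4.

## 5 Error Analysis

### 5.1 Analysis for Arbitrary Ensembles

The idea behind Theorem 2 is the following. If the vote is accurate, its mean at $x$ must nearly vanish whenever $v(x)=0$, since a tiny perturbation gives $v(x)$ either sign. This applies to cusps of the form $|y-x|^\gamma$ for an interval of exponents $\gamma$. The mean vote is analytic in $\gamma$, and $\gamma=0$ gives a flat plateau. So the mean vote is also small on the plateau, where the members must then err almost half of the time.

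#### 5.1.1 Bounding the Growth of the Mean Vote

Fix $\pi\in[0,1/2]$. Call a real function $v$ *admissible* if $\int v=0$ and $\|v\|_\infty\le1/2$. It defines the densities $p_+=1+(1-\pi)v$ and $p_-=1-\pi v$. For complex $u\in L^2$ with $\int u=0$, put
$$
\Lambda_b(u)=\prod_{i\in I_b^+}\Bigl(1+\frac{(1-\pi)u(X_i^+)}{p_+(X_i^+)}\Bigr)\prod_{i\in I_b^-}\Bigl(1-\frac{\pi u(X_i^-)}{p_-(X_i^-)}\Bigr).
$$
If $v+u$ is admissible, this is the likelihood ratio of bag $b$ under $v+u$ against $v$.

**Proposition 1.** For admissible $v$ and every such $u$,
$$\mathbb E_v|\Lambda_b(u)|^2\le\exp(2s\|u\|_2^2).$$
If $v+u$ and $v+u'$ are admissible, then
$$
\mathbb E_v\Lambda_b(u)^4\le\exp(Cs\|u\|_2^2),\qquad \mathbb E_v\Lambda_b(u)\Lambda_b(u')\le\exp\Bigl(s\int uu'\varpi\Bigr),
$$
where $\varpi=(1-\pi)^2/p_++\pi^2/p_-\le2$. For $\pi=0$, no condition on $I_b^-$ is needed.

#### 5.1.2 A Family of Wells

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Write $\langle t\rangle=\operatorname{sign}(t)|t|^\alpha$. Fix a function $\varphi$ on $[0,\infty)$ that has the sign of $t-1$ and is smooth away from $1$. We require it to equal $-1$ near $0$, $\langle t-1\rangle$ near $1$, and $t^\alpha$ on $[2,\infty)$.

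Let $\mathcal I=[\alpha+1,\alpha+2]$. For $\zeta\in\mathbb C$, $\gamma\in\mathcal I$ and $0<\tau\le1/8$, define on $\mathbb R^d$
$$
\begin{aligned}
w_\zeta(y)&=\chi(|y|)\bigl\{\zeta|y|^\alpha+|y|^\zeta-1\bigr\},\\
w_{\gamma,\tau}(y)&=\chi(|y|)\bigl\{\gamma\tau^\alpha\varphi(|y|/\tau)+\bigl(1-\chi(|y|/(4\tau))\bigr)|y|^\gamma-1\bigr\}.
\end{aligned}
$$
Then $w_0=0$ almost everywhere, and $w_{\gamma,\tau}=w_\gamma$ for $|y|\ge4\tau$. The function $1+w_{\gamma,\tau}$ is a well whose tip just crosses zero.

Let $0<h\le1/16$ and $H=\min\{1/2,8h^{\alpha\beta}\}$, so that $H\ge8h$. Define the odd functions
$$
q(t)=\chi(|t|)\langle t\rangle+(1-\chi(|t|))\operatorname{sign}t,\qquad
v_0(t)=h^\alpha q(t/h)+\operatorname{sign}(t)(|t|-H)_+^\alpha .
$$
The second has the constant value $h^\alpha$ on $[h,H]$. Place $m\asymp h^{\alpha\beta-d}$ disjoint cubes $Q_i\subset[0,1]^d$ of side $6h$ in the slab $\{h\le y_1-1/2\le H\}$. Let $Q_i'$ and $Q_i''$ be the concentric cubes of sides $4h$ and $2h$.

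Put $A=\kappa h^\alpha$ for a constant $\kappa\in(0,1]$, and write $\bar y=(1-y_1,y_2,\dots,y_d)$. For a profile $w$ and a center $z$, let
$$
u[w,z](y)=A\bigl\{w((y-z)/h)-w((\bar y-z)/h)\bigr\}.
$$
For $\theta=(\iota_i,z_i,\gamma_i)_{i\le m}$ with $\iota_i\in\{0,1\}$, $z_i\in Q_i'$ and $\gamma_i\in\mathcal I$, set
$$
v_\theta(y)=\kappa v_0(y_1-1/2)+\sum_i\iota_i\,u[w_{\gamma_i,\tau},z_i](y).
$$

**Proposition 2.** Let $\alpha\beta\le1$. For small $\kappa$ and large $c_\beta$, both independent of $h,\tau,\theta$, the following hold.

*(i)* Every $v_\theta$ is admissible and defines a distribution in $\mathcal P(\alpha,\beta)$.

*(ii)* $1+w_{\gamma,\tau}(y)$ has the sign of $|y|-\tau$ and modulus at least $c\min\{1,\bigl||y|-\tau\bigr|^\alpha\}$.

*(iii)* If $x,z\in Q_i'$ and $\gamma,\gamma'\in\mathcal I$ satisfy $|z-x|\le2\tau h$ and $|\gamma-\gamma'|\le\tau$, then
$$\|u[w_{\gamma',\tau},z]-u[w_\gamma,x]\|_2^2\lesssim A^2h^d\tau^{2\min\{\alpha,1\}}.$$

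### 5.2 Analysis for the Gated Classifier

Let $\phi_b(x)$ be the fallback vote of member $b$, defined whether or not it is used. Let $\bar\phi(x)$ be the average of these votes, and let $\bar G(x)$ be the fraction of members whose gate returns the wrong sign. With $\sigma=\operatorname{sign}v(x)$, comparing member by member gives
$$
\sigma W(x)\ge\sigma\bar\phi(x)-2\bar G(x).\tag{3}
$$
This holds for both algorithms. In the next two propositions the parameters are those of Theorem 1, and $\varepsilon=\varepsilon_\alpha(N)$.

#### 5.2.1 Bounding the Gate Error Term

**Proposition 3.** For every $x$ and $u\ge t$,
$$\mathbb P(|\widehat v_{j_0}(x)-v(x)|\ge u)\le2\exp\bigl(-(\beta+2)\ell u/t\bigr).$$

#### 5.2.2 Bounding the Fallback Error Term

**Proposition 4.** There is a constant $C_1\ge1$ such that, if $|v(x)|\ge C_1\varepsilon$, then $\delta(x):=\sigma\mathbb E\phi_1(x)\gtrsim s/N$ and
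$$
\mathbb P\bigl(\sigma\bar\phi(x)\le\delta(x)/2\bigr)\le2\exp\bigl(-c\min\{N/s,\ v(x)^2/\varepsilon^2\}\bigr).
$$

### 5.3 Analysis for the Self-tuned Classifier

Fix a distribution in $\mathcal P(\alpha,0)$ with $\alpha\le\bar\alpha$, and let $s$ exceed a sufficiently large constant. Put
$$
\rho=\varepsilon_{2\alpha}(s),\qquad \Delta_j=\Pi_{j+1}v-\Pi_jv,\qquad M_{j,k}=\int\Delta_j^{2k}.
$$
By (1), $\|\Delta_j\|_\infty\lesssim2^{-j\alpha}$. Let $\alpha^*$ be the largest $a\le\bar\alpha$ such that
$$
M_{j,k}\le4\lambda(2^{-2kja}+\nu_{j,k})\quad\text{for all }j<J,\ k\le k_0.\tag{4}
$$
This number is deterministic and at least $\alpha$.

#### 5.3.1 Bounding the Selected Smoothness

**Proposition 5.** With probability at least $1-s^{-10}$, $\alpha\le\widehat\alpha\le\alpha^*$.

#### 5.3.2 Bounding the Undetected Bias Term

The selected smoothness may be too large, and the gate is then confidently wrong on part of the cube. The next proposition shows that this costs only about $\rho$. Define
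$$
T=\|v-\Pi_Jv\|_\infty+\sum_{j_{\alpha^*}(s)\le j<J}|\Delta_j|\,\mathbf 1\{|\Delta_j|>s^\xi\varepsilon_{\alpha^*}(s)\}.
$$

**Proposition 6.** We have $\|\Delta_j\|_2\lesssim\sqrt\lambda\,(2^{-j\alpha^*}+\rho)$ for every $j<J$, and $\int T\lesssim J\lambda s^\xi\rho$.

## 6 Proofs

We first collect three standard tools.

**Lemma 1 (two-constants theorem [22, Section 4.3]).** Let $\Omega$ be an open disc, $\mathcal I\subset\Omega$ a nondegenerate compact segment, and $\zeta_0\in\Omega\setminus\mathcal I$. There is $\vartheta\in(0,1)$ such that every bounded holomorphic function $\Phi$ on $\Omega$ satisfies
$$|\Phi(\zeta_0)|\le\bigl(\max_{\mathcal I}|\Phi|\bigr)^\vartheta\bigl(\sup_\Omega|\Phi|\bigr)^{1-\vartheta}.$$

**Lemma 2 (Bernstein's inequality and Hoeffding's representation [16]).** Let $|Y|\le M$ and $\mathbb EY^2\le V$. The mean $U$ of $m$ independent copies of $Y$ satisfies
$$
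\operatorname{Var}U\le\frac{\operatorname{Var}Y}m,\qquad \mathbb P\bigl(\pm(U-\mathbb EY)\ge u\bigr)\le\exp\Bigl(-\frac{mu^2}{2V+2Mu}\Bigr).
$$
If $Y$ is a function of one under-bagging bag, the same holds for $U=\mathbb E[Y\mid\text{data}]$ with $m=\lfloor n/s\rfloor$.

The last assertion holds because $U$ is an average, over permutations of both samples, of means over $m$ disjoint bags.

**Lemma 3.** Let $\mu_K(\delta)$ be the expected majority vote of $K\ge1$ independent signs with mean $\delta$. Then $0\le\mu_K'\le\sqrt K$, and $\mu_K(\delta)\gtrsim\min\{1,\delta\sqrt K\}$ for $\delta\ge0$.

*Proof.* For $K=2i+1$, we have $\mu_{K+1}=\mu_K$, $\mu_K(0)=0$ and $\mu_K'(\delta)=K\binom{2i}i4^{-i}(1-\delta^2)^i$. Now use $1/(2\sqrt K)\le\binom{2i}i4^{-i}\le1/\sqrt K$. ∎

Since $\mathbb P(T_{j,i}(x)\ne0)\le2\bar c/D_j$, Lemma 2 gives
$$
\operatorname{Var}\widehat v_j(x)\lesssim D_j/s,\qquad
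\mathbb P(|\widehat v_j(x)-\Pi_jv(x)|\ge u)\le2e^{-cs\min\{u,u^2\}/D_j}.\tag{5}
$$
For $u>0$ and nonincreasing $\Psi\ge0$, the margin condition gives
$$
\int_{|v|\le u}|v|\le c_\beta u^{1+\beta},\qquad
\int_{|v|>u}|v|\,\Psi(|v|/u)\le c_\beta\sum_{i\ge0}(2^{i+1}u)^{1+\beta}\Psi(2^i).\tag{6}
$$

### 6.1 Proofs Related to Known Smoothness

#### 6.1.1 Proofs Related to Section 5.1

*Proof of Proposition 1.* Both sampling schemes satisfy $\mathbb E(1+x)^{|I_b^\pm|}\le e^{sx}$ for $x\ge-1$, and the two sizes are independent. Given the index sets, $\Lambda_b(u)$ is a product of independent factors $1+Y$ with $\mathbb EY=0$.

For each factor, $\mathbb E|1+Y|^2=1+\mathbb E|Y|^2$. The values of $\mathbb E|Y|^2$ for the two classes sum to $\int|u|^2\varpi\le2\|u\|_2^2$. This proves the first bound.

In the admissible case $|Y|\le2$, so $\mathbb E(1+Y)^4\le1+C\,\mathbb EY^2$. Also $\mathbb E(1+Y)(1+Y')=1+\mathbb EYY'\ge0$, and the two values of $\mathbb EYY'$ sum to $\int uu'\varpi$. This proves the other bounds. For $\pi=0$, all majority factors equal one. ∎

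*Proof of Proposition 2.* We have $|\varphi(t)|\gtrsim|t-1|^\alpha$. For $|y|\le2\tau$, the value $1+w_{\gamma,\tau}(y)$ equals $\gamma\tau^\alpha\varphi(|y|/\tau)$. For $|y|>\tau$, it is a convex combination of $1$ and a number at least $c(|y|-\tau)^\alpha$. This proves (ii).

The function $\varphi(|y|)$ has finite $\alpha$-Hölder seminorm on $\mathbb R^d$, and the rescaling $\tau^\alpha\varphi(|y|/\tau)$ preserves it. The derivatives of the rescaled function of order below $\alpha$ are uniformly bounded on the unit ball. Since $\gamma\ge\lceil\alpha\rceil$, the term $(1-\chi(|y|/(4\tau)))|y|^\gamma$ has uniformly bounded derivatives up to order $\lceil\alpha\rceil$ there. Hence $\|w_{\gamma,\tau}\|_{C^\alpha}\le C$.

By scaling and disjointness of the supports, $\|v_\theta\|_{C^\alpha}\le C\kappa$. Choose $\kappa$ to make this at most $\min\{c_L,1/2\}$. Since $v_\theta(\bar y)=-v_\theta(y)$, the integral of $v_\theta$ is zero.

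For the margin condition, it suffices to consider $S=\{|v_\theta|\le\kappa u\}$ with $u\le1$. Let $c\le1$ be the constant in (ii). If $u\ge ch^\alpha$, then
$$|S|\le2H+2u^{1/\alpha}\lesssim u^\beta.$$
If $u<ch^\alpha$, then $S$ lies in the slab $|y_1-1/2|\le u^{1/\alpha}$ and in at most $2m$ spherical shells, each of volume $\lesssim h^{d-1}u^{1/\alpha}$. Since $\beta\le1/\alpha$,
$$
|S|\lesssim h^{\alpha\beta-1}u^{1/\alpha}=h^{\alpha\beta}(u/h^\alpha)^{1/\alpha}\le u^\beta .
$$
This proves (i).

For (iii), note that $\|w_{\gamma',\tau}-w_{\gamma'}\|_\infty\lesssim\tau^\alpha$ and $\|w_{\gamma'}-w_\gamma\|_\infty\lesssim\tau$. A translation by at most $2\tau$ changes $w_\gamma$ by $\lesssim\tau^{\min\{\alpha,1\}}$. Finally, both perturbations have support of volume $\lesssim h^d$. ∎

#### 6.1.2 Proofs Related to Section 5.2

*Proof of Proposition 3.* If $\ell>s$, then $j_0=0$ and $|\widehat v_0-v|\le\Gamma+\bar c<t$ for large $C_0$.

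Otherwise put $t_0=\varepsilon_\alpha(s/\ell)\le1$. By (1) and (2), the bias is at most $Ct_0\le t/2$, and $st_0^2/D_{j_0}\gtrsim\ell$. For $u\ge t$ we have $\min\{u,u^2\}\ge ut_0$. So (5), applied at $u/2$, bounds the probability by $2\exp(-c\ell u/t_0)$. It remains to take $C_0\ge(\beta+2)/c$. ∎

*Proof of Proposition 4.* Assume $v(x)>0$, and write $D=D_{j_1}$ and $k=s/D$. For large $C_1$, (1) gives $\Pi_{j_1}v(x)\ge v(x)/2$. The $Z_i$ are i.i.d., with
$$
\mathbb EZ_i\ge\frac{v(x)}{2\Gamma D},\qquad p:=\mathbb P(Z_i\ne0)\le\frac{2\bar c}D.
$$
Thus $\delta(x)=\mathbb E\mu_K(\mathbb EZ_1/p)$, where $K\sim\mathrm{Bin}(s,p)$ and $\mu_0=0$. If $sp\ge1$, the Paley–Zygmund inequality gives $\mathbb P(K\ge sp/2)\ge1/8$. If $sp<1$, then $\mathbb P(K\ge1)\ge sp/2$. In both cases Lemma 3 yields
$$
\delta(x)\gtrsim\min\Bigl\{1,\frac{s\,\mathbb EZ_1}{\sqrt{1+sp}}\Bigr\}\gtrsim\min\Bigl\{1,\frac{k\,v(x)}{\sqrt{1+k}}\Bigr\}.\tag{7}
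$$
By (2), $k\asymp s/(N\varepsilon^2)$. So (7) is $\gtrsim\sqrt{s/N}$ when $k\ge1$, and $\gtrsim s/N$ when $k<1$.

Let $Y=\mathbb E[\phi_1(x)\mid\text{bag}]$. It vanishes unless the bag meets the level-$j_1$ cube containing $x$. Hence both $\mathbb EY^2$ and $\delta(x)$ are $\lesssim k/(1+k)$. Apply Lemma 2 to $U=\mathbb E[Y\mid\text{data}]$, and then, conditionally on the data, to $\bar\phi(x)$. This gives
$$
\mathbb P\bigl(\bar\phi(x)\le\delta(x)/2\bigr)\le\exp\Bigl(-c\,\frac Ns\,\frac{1+k}k\,\delta(x)^2\Bigr)+\exp\bigl(-cB\delta(x)^2\bigr).
$$
The condition $N\le N^*$ implies $B\gtrsim(N/s)(1+k)/k$. By (7), both exponents are then at least $c\min\{N/s,Nv(x)^2/D\}$ in modulus, and $D\asymp N\varepsilon^2$. ∎

#### 6.1.3 Proofs Related to Section 4.1

*Proof of Theorem 1.* If $|v(x)|>2t$, a member can err only when $|\widehat v_{j_0}(x)-v(x)|\ge|v(x)|/2$. By Proposition 3 and (6), this region contributes $\lesssim t^{1+\beta}(s/N)^{\beta+2}$ to the member regret. Its complement contributes $\lesssim t^{1+\beta}$. Since regrets are at most one, the bound on $r$ follows.

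For the vote we split the cube into three regions.

- On $\{|v|>2t\}$, Markov's inequality bounds the error probability of the vote by twice that of a member.
- The region $\{|v|\le C_1\varepsilon\}$ contributes $\lesssim\varepsilon^{1+\beta}$.
- At any other point, (3) shows that an error requires $\sigma\bar\phi\le\delta/2$ or $\bar G\ge\delta/4$.

Proposition 3 gives $\mathbb E\bar G\le2(s/N)^{\beta+2}$. By Proposition 4 and Markov's inequality, the error probability in the third region is therefore at most
$$
2e^{-cv(x)^2/\varepsilon^2}+2e^{-cN/s}+C(s/N)^{\beta+1}.
$$
By (6), $R\lesssim\varepsilon^{1+\beta}+(ts/N)^{1+\beta}$. Finally, $\ell\le N/s$ gives $t/\varepsilon\le C_0(\ell N/s)^{1/2}\le C_0N/s$. Hence $R\lesssim\varepsilon^{1+\beta}=\psi(N)$. ∎

*Proof of Theorem 2.* Use the family $v_\theta$ with $h=\frac1{16}(\ell/s)^{1/(2\alpha+d)}$. The parameter $\tau$ is chosen in Step 3, and no constant before that depends on it. With $G=\bigcup_iQ_i''$,
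$$
sA^2h^d\le\ell,\qquad A|G|\asymp\psi(s/\ell).\tag{8}
$$
Give all coordinates of $\theta$ independent uniform priors. For $x\in Q_i''$, let $\mathbb E_0$ denote expectation over the prior, the data and the algorithm, conditionally on $\iota_i=0$. Under this condition $v_\theta(x)=A$.

*Step 1: accurate members have a positive mean vote on the plateau.* Put $Y_b=f_b(x)$ for sign-valued members and $Y_b=f_b(x)/A$ for real-valued members. Call $x\in G$ *good* if
$$
\sum_b\omega_b\mathbb E_0Y_b\ge\frac16,\qquad \sum_b\omega_b\mathbb E_0Y_b^2\le2.
$$
For sign-valued members the second condition always holds, and
$$
r\ge\frac A8\int_G\bigl(1-\mathbb E_0W(x)\bigr)\,dx.
$$
If the constant $c$ in the theorem is small, (8) shows that at least half of $G$ is good. For real-valued members, $g(x)\in[A/3,A]$ on the plateau. For small $c$ the weighted mean squared error is at most $(A/6)^2$, so all of $G$ is good.

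*Step 2: continuation in the exponent.* Fix a good $x\in Q_i''$, and put
$$F(u)=\sum_b\omega_b\mathbb E_0[Y_b\Lambda_b(u)].$$
By Proposition 1 and the Cauchy–Schwarz inequality,
$$
|F(u)|\le\sqrt2\exp(s\|u\|_2^2).\tag{9}
$$
Let $\Omega$ be the open disc with center $\alpha+3/2$ and radius $\alpha+7/4$. It contains $0$ and $\mathcal I$, and lies in $\{\operatorname{Re}\zeta>-1/4\}$. For $\zeta\in\Omega$ we have $|w_\zeta(y)|\le C|y|^{-1/4}\mathbf 1\{|y|\le1\}$, which is square integrable in every dimension.

By dominated convergence and Morera's theorem, $\Phi(\zeta)=F(u[w_\zeta,x])$ is holomorphic on $\Omega$. By (8) and (9), $|\Phi|\le e^{C\ell}$. Also $\Phi(0)=F(0)\ge1/6$. Lemma 1 now gives a $\gamma\in\mathcal I$ with
$$
|\Phi(\gamma)|\ge2\delta,\qquad \delta=e^{-C_2\ell},
$$
where $C_2$ is a constant. The number $\Phi(\gamma)$ is real. Let $\sigma$ be its sign.

*Step 3: perturbing the tip.* Let $|z-x|\le2\tau h$, so that $z\in Q_i'$, and let $\gamma'\in\mathcal I$ satisfy $|\gamma'-\gamma|\le\tau$. Write $u=u[w_\gamma,x]$, $u'=u[w_{\gamma',\tau},z]$ and $a=\min\{\alpha,1\}$.

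By Proposition 2(iii), (8) and (9), the polynomial $\zeta\mapsto F(u+\zeta(u'-u))$ is bounded by $e^{C\ell}$ on $|\zeta|\le\tau^{-a}$. Schwarz's lemma gives
$$|F(u')-F(u)|\le2e^{C\ell}\tau^a.$$
Choose $\tau=e^{-C_3\ell}$, with $C_3$ so large that $\tau\le1/8$ and the right-hand side is at most $\delta$. Then $\sigma F(u')\ge\delta$.

Let $\mathbb E'$ and $\mathbb P'$ refer to the condition $(\iota_i,z_i,\gamma_i)=(1,z,\gamma')$, and put $\bar Y=\sum_b\omega_bY_b$. Changing measure separately in each bag gives $\mathbb E'\bar Y=F(u')$. By convexity, Hölder's inequality and Proposition 1,
$$
\mathbb E'|\bar Y|^{3/2}\le\sum_b\omega_b(\mathbb E_0Y_b^2)^{3/4}\bigl(\mathbb E_0\Lambda_b(u')^4\bigr)^{1/4}\le e^{C\ell}.
$$
Hölder's inequality also gives $\delta\le(\mathbb E'|\bar Y|^{3/2})^{2/3}\,\mathbb P'(\sigma\bar Y>0)^{1/3}$. Therefore
$$
\mathbb P'(\sigma W(x)>0)\ge e^{-C\ell}.\tag{10}
$$

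*Step 4: choosing the opposite sign.* If $\sigma=1$, restrict $z$ to $|z-x|\le\tau h/2$. If $\sigma=-1$, restrict it to $3\tau h/2\le|z-x|\le2\tau h$. By Proposition 2(ii), $v_\theta(x)$ then has sign $-\sigma$ and modulus $\gtrsim A\tau^\alpha$. So (10) is a lower bound on the error probability of the vote at $x$.

These values of $(\iota_i,z_i,\gamma_i)$ have prior probability $\gtrsim\tau^{d+1}$. Integrating over the good points and using (8),
$$
R\gtrsim A|G|\,\tau^{\alpha+d+1}e^{-C\ell}\gtrsim e^{-C'\ell}\psi(s/\ell).
$$
Since $\ell\ge1$, the remaining constant can be absorbed in the exponent. ∎

*Proof of Theorem 3.* Apply Theorem 2 with $\ell=1$ and $\pi=0$ to an ensemble with one member, for which $r=R$. It shows that every classifier using $s'$ minority points, and any number of majority points, has worst-case regret $\gtrsim\psi(s')$. Under-bagging uses at most $\min\{n,Bs\}$ minority points. Hence $R\gtrsim\psi(\min\{n,Bs\})$.

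For the third term, take $h=c_0(Bs^2)^{-1/(2\alpha+2d)}$ and $\tau=1/8$. Let $\gamma_i=\alpha+1$, let $z_i$ be the center of $Q_i$, and let the $\iota_i$ be independent and uniform. If $|x-z_i|\le h/16$, switching $\iota_i$ from $0$ to $1$ changes $v_\theta(x)$ from $A$ to at most $-cA$.

Couple the two training samples so that each point differs with probability $\lesssim Ah^d$. Let $U,U'$ be the two conditional means of $f_1(x)$ given the data. Then $\mathbb E|U-U'|\lesssim sAh^d$. Given the data, the members are i.i.d. By Lemma 3, the two expected predictions differ by at most
$$
\mathbb E|\mu_B(U)-\mu_B(U')|\le C\sqrt B\,s\,h^{\alpha+d}\le1,
$$
provided $c_0$ is small. The two error probabilities thus sum to at least $1/2$. Integrating over $x$ and the prior gives
$$
R\gtrsim Amh^d\asymp h^{\alpha(1+\beta)}\asymp\psi\Bigl((Bs^2)^{\frac{2\alpha+d}{2\alpha+2d}}\Bigr).\qquad∎
$$

*Proof of Corollary 1.* Only the lower bound on $r$ remains. Suppose $R\le C'\psi(N)$, and put $a=\alpha(1+\beta)/(2\alpha+d)$. With $C$ from Theorem 2, take
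$$\ell=\min\{s,\ a\log(N/s)/(2C)\}.$$
If $N/s$ exceeds a constant depending on $C'$, then $\ell\ge1$ and
$$
e^{-C\ell}\psi(s/\ell)\ge(N/s)^{-a/2}\psi(s)>C'\psi(N).
$$
Theorem 2 then forces $r>c\,\psi(s/\ell)$. If $N/s$ is bounded, use the bound $r\gtrsim\psi(s)$ from the preceding proof. ∎

### 6.2 Proofs Related to Unknown Smoothness

#### 6.2.1 Proofs Related to Section 5.3

*Proof of Proposition 5.* Fix $j,k$, and write $D=D_j$ and $M=M_{j,k}$. Let $m\asymp s/\log s$ be the group size, and put $\nu=(D/m)^kD^{-1/2}$. One group's estimate of $\Delta_j$ is unbiased, and its covariance function satisfies
$$
|\Sigma(x,y)|\lesssim\frac Dm\,\mathbf 1\{x,y\text{ lie in the same level-}j\text{ cube}\}+\frac1m.
$$
By independence of the groups, one batch's statistic has mean $M$ and variance
$$
\iint\Bigl\{\bigl(\Delta_j(x)\Delta_j(y)+\Sigma\bigr)^{2k}-\bigl(\Delta_j(x)\Delta_j(y)\bigr)^{2k}\Bigr\}
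\lesssim\iint|\Sigma|^{2k}+\iint|\Sigma|\,|\Delta_j(x)\Delta_j(y)|^{2k-1}.
$$
The first integral on the right is $\lesssim\nu^2$. For the second, Hölder's inequality on each cube $Q$ and $2-1/k\ge1$ give
$$
\sum_Q\Bigl(\int_Q|\Delta_j|^{2k-1}\Bigr)^2\le D^{-1/k}M^{2-1/k}.
$$
Also $(\int|\Delta_j|^{2k-1})^2\le M^{2-1/k}$. So the variance is $\lesssim\nu^2+\nu^{1/k}M^{2-1/k}$.

By Young's and Chebyshev's inequalities, a batch is within $M/2+C\nu$ of $M$ with probability at least $3/4$. For large $s$, $C\nu\le\lambda\nu_{j,k}$. Hoeffding's inequality shows that the median fails this bound with probability at most $s^{-100/8}$. Hence, with probability at least $1-s^{-10}$,
$$
|\widehat M_{j,k}-M_{j,k}|\le M_{j,k}/2+\lambda\nu_{j,k}\quad\text{for all }j,k.
$$
On this event $a=\alpha$ passes all the tests, because $M_{j,k}\lesssim2^{-2kj\alpha}$. Any $a$ that passes them satisfies (4). ∎

*Proof of Proposition 6.* We use the identity $\rho^{-d/(2\alpha)}=s\rho^2$. If $D_j\ge\rho^{-d/\alpha}$, then $\|\Delta_j\|_\infty\lesssim\rho$. Otherwise $\nu_{j,1}=\sqrt{D_j}/s\le\rho^2$. In both cases, (4) with $k=1$ or the sup-norm bound gives the first assertion.

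Next, $\|v-\Pi_Jv\|_\infty\lesssim s^{-2\alpha/d}\le\rho$. Fix $j$ with $j_{\alpha^*}(s)\le j<J$, and put
$$
\varepsilon=\varepsilon_{\alpha^*}(s),\qquad \mu=2^{-j\alpha^*}/\varepsilon\le1,\qquad T_j=\int|\Delta_j|\,\mathbf 1\{|\Delta_j|>s^\xi\varepsilon\}.
$$
It suffices to show $T_j\lesssim\lambda s^\xi\rho$. If $\varepsilon\le\rho$, this follows from the first assertion.

So assume $q:=\rho/\varepsilon<1$ and $T_j>0$. Then $C2^{-j\alpha}>s^\xi\varepsilon$, and hence $D_j\le\varepsilon^{-d/\alpha}$ for large $s$. Let $k$ be the least positive integer with
$$(s^{-\xi}\mu)^{2k}\le q.$$
Since $q\ge\rho\ge s^{-1/2}$, we have $k\le k_0$. Minimality gives $\mu^{2(k-1)}\ge q$.

By the definitions of $\mu$ and $\varepsilon$, $D_j/(s\varepsilon^2)=\mu^{-d/\alpha^*}$. Using $\alpha^*\ge\alpha$,
$$
\frac{\nu_{j,k}}{\varepsilon^{2k}}
=\mu^{-(k-1)d/\alpha^*}\frac{\sqrt{D_j}}{s\varepsilon^2}
\le\frac{q^{-d/(2\alpha)}\varepsilon^{-d/(2\alpha)}}{s\varepsilon^2}
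=\frac{\rho^{-d/(2\alpha)}}{s\varepsilon^2}=q^2 .
$$
Now (4) yields
$$
T_j\le(s^\xi\varepsilon)^{1-2k}M_{j,k}\le4\lambda s^\xi\varepsilon\,(q+q^2)\le8\lambda s^\xi\rho.\qquad∎
$$

#### 6.2.2 Proofs Related to Section 4.2

*Proof of Theorem 4.* We may assume that $s$ is large. Fix $x$. The second half of the bag is independent of $\widehat\alpha$. So (2) and (5) give
$$|\widehat v_{j_0}(x)-\Pi_{j_0}v(x)|\le s^\xi\varepsilon_{\widehat\alpha}(s)$$
with probability at least $1-s^{-10}$.

On the event of Proposition 5, we have $j_0\ge j_{\alpha^*}(s)$ and $\varepsilon_{\alpha^*}(s)\le\varepsilon_{\widehat\alpha}(s)\le\varepsilon_\alpha(s)$. Sum the $\Delta_j$ over $j_0\le j<J$. With probability at least $1-2s^{-10}$,
$$
|\widehat v_{j_0}(x)-v(x)|\le(J+1)s^\xi\varepsilon_{\widehat\alpha}(s)+T(x)\le s^{2\xi}\varepsilon_{\widehat\alpha}(s)+T(x).\tag{11}
$$
On this event, the member is correct whenever $|v(x)|>2s^{2\xi}\varepsilon_\alpha(s)+T(x)$. Proposition 6 and $\rho\le\varepsilon_\alpha(s)$ give the bound on $r$. Inequality (11) also shows that $\mathbb E\bar G(x)\le2s^{-10}$ whenever $|v(x)|>T(x)$.

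For the fallback, put $\Psi=\rho+\varepsilon_\alpha(N)$. Since $\varepsilon_\alpha(s^2)\le\rho$, we have $\Psi\lesssim\rho+\varepsilon_\alpha(n)$. On the event of Proposition 5,
$$
2^{-j_1\alpha^*}\le\varepsilon_\alpha(N),\qquad D_{j_1}\lesssim N\varepsilon_\alpha(N)^2.
$$
By Proposition 6, $\|\Pi_{j_1}v-v\|_2\lesssim J\sqrt\lambda\,\Psi$ on that event. By (5), the conditional variance of $\widehat v_{j_1}(x)$ is $\lesssim N\Psi^2/s$. Off the event we use $|\widehat v_{j_1}|\lesssim s^2$.

Let $U=\mathbb E[\widehat v_{j_1}\mid\text{data}]$. The variance bound of Lemma 2 gives
$$
\mathbb E\|U-v\|_2^2\lesssim J^2\lambda\Psi^2+\frac sn\cdot\frac{N\Psi^2}s+s^{-6}\lesssim J^2\lambda\Psi^2 .
$$
Given the data, $\Gamma D_J\bar\phi(x)$ has mean $U(x)$ and standard deviation $\lesssim s^2/\sqrt B\le s^{-1/2}\le\rho$.

By (3), an error of the vote at $x$ implies
$$|v(x)|\le|\Gamma D_J\bar\phi(x)-v(x)|+2\Gamma D_J\bar G(x).$$
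Integrate this over $\{|v|>T\}$, and bound the contribution of the complement by $\int T$. We obtain
$$
R\lesssim\int T+J\sqrt\lambda\,\Psi+\rho+s^{-8}\lesssim s^{2\xi}\Psi.\qquad∎
$$

*Proof of Theorem 5.* Let $\rho=\varepsilon_{2\alpha}(s)$ and $v^\circ(y)=\kappa\rho\,(y_1-1/2)$. Divide $[0,1]^d$ into $m=h^{-d}$ cubes of side $h=1/\lceil\rho^{-1/\alpha}\rceil$, with lower corners $c_i$. Fix a smooth function $\varphi_0$ that is compactly supported in $(0,1)^d$, has integral zero, and equals one on a subcube. For $\theta\in\{-1,1\}^m$, set
$$
u_\theta(y)=\kappa\rho\sum_i\theta_i\,\varphi_0((y-c_i)/h).
$$
For small $\kappa$, the function $v^\circ$ defines a distribution $\mathrm P^\circ$ in every $\mathcal P(a,0)$. Likewise each $v^\circ+u_\theta$ is admissible and defines a distribution in $\mathcal P(\alpha,0)$.

Give $\theta$ the uniform prior. By Proposition 1,
$$
\mathbb E_{v^\circ}\Lambda_b(u_\theta)\Lambda_b(u_{\theta'})\le\exp\Bigl(\sum_l\theta_l\theta_l'a_l\Bigr),
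\qquad 0\le a_l\le C\kappa^2s\rho^2h^d\le C\kappa^2m^{-1/2}.
$$
Conditionally on one coordinate $\theta_i$, the mixture likelihood ratio therefore has second moment at most
$$
e^{a_i}\prod_{l\ne i}\cosh a_l\le e^{C\kappa^2}\le\frac54,
$$
if $\kappa$ is small. It has mean one, so applying the Cauchy–Schwarz inequality to each member gives
$$
|\mathbb E[W(x)\mid\theta_i]-\mathbb E_{v^\circ}W(x)|\le\frac12.
$$

Let $G$ be the union of the rescaled subcubes. Its volume is a positive constant, so $\int_G|v^\circ|\gtrsim\rho$. For $x\in G$ in cube $i$, put $\sigma=\operatorname{sign}v^\circ(x)$ and $F(x)=\sigma\mathbb E_{v^\circ}W(x)$. Given $\theta_i=-\sigma$, the value $(v^\circ+u_\theta)(x)$ has sign $-\sigma$ and modulus at least $|v^\circ(x)|$. Since $|W|\le1$, the vote then errs with probability at least $F(x)-1/2$. Hence
$$
\sup_{\mathrm P\in\mathcal P(\alpha,0)}R(\mathrm P)\ge\frac14\int_G|v^\circ|\Bigl(F-\frac12\Bigr),\qquad
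r(\mathrm P^\circ)\ge\frac14\int_G|v^\circ|(1-F).
$$
Adding the two inequalities gives the lower bound $\frac18\int_G|v^\circ|\gtrsim\rho$. ∎

## 7 Conclusion

We have determined what under-bagging can achieve with an arbitrary base classifier, and what the members must give up for it. At known smoothness, rate-optimal members gain nothing in rate from voting, while a logarithmic sacrifice makes the vote optimal. For self-tuned members, voting can double the smoothness exponent and no more. We have not determined the trade-off for self-tuned members under a margin condition, or for plurality votes among more than two classes.
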